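# On the Complexity of Reinforcement Learning with Single-Trial Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning (RL) in which the agent maximizes the expectation of a nonlinear function of the features averaged along one trajectory. This problem is NP-hard, and known algorithms for finding near-optimal policies take time exponential in the horizon or in the number of features $d$. We settle its approximability for Lipschitz utilities. With $n$ state-action pairs, and up to polynomial factors, an $\varepsilon$-optimal policy can be found in time $n^{O(1/\varepsilon^2)}$ under the Euclidean norm and $n^{O(\log d/\varepsilon^2)}$ under the maximum norm. Unconditional lower bounds on utility evaluations and on memory match both exponents. We also give a polynomial-time additive approximation scheme for the normalized entropy of the states visited in a single trajectory.

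## 1 Introduction

Many goals in sequential decision making are not sums of scalar rewards. An exploring agent wants its visits to have high entropy, an imitating agent wants them to resemble an expert's, and an agent serving many users wants to treat all of them well. When such a goal is a concave function of the *expected* visit frequencies, planning is a convex program and Markov policies suffice [Haz+19, Zah+21].

The expectation is often in the wrong place. Consider a taxi that picks one neighborhood at random and serves it all day. It is perfectly fair in expectation and unfair on every single day. One would rather apply the utility to the realized trajectory and take the expectation afterwards. This is called the *single-trial* objective [Mut+22, Mut+23] or the *expected scalarized return* [PTF25]. Optimal policies for it depend on the history, and computing them is NP-hard [MDR22, SSM25].

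Whether they can be efficiently approximated has remained open. Mutti, De Santi and Restelli [MDR22] proved NP-hardness for the entropy and left tractable solutions to future work. Mutti et al. [Mut+22] proved a regret bound assuming a planning oracle, and suggested that an approximate solver might replace it. Fan et al. [Fan+23] asked what approximation is achievable for nonlinear welfare, and whether the "curse of dimensionality" in the number of objectives is fundamental. The best general guarantee we know of is that of Peng, Tian and Fain [PTF25], whose running time grows as $(dH/\varepsilon)^{O(d)}$ for horizon $H$. For exploration and imitation, $d$ is at least the number of states.

Our starting point is the work of Chatterji, Pacchiano, Bartlett and Jordan [Cha+21] on once-per-episode feedback. They plan for a non-Markovian reward by carrying a lossy summary of the history through a dynamic program. Their summary consists of three running sums rounded to a grid. A grid is too large for $d$ sums, but other summaries are not. A small random sample of past state-action pairs suffices for all Lipschitz utilities (Theorem 3.2), and its size is optimal up to a constant factor (Theorem 3.3). A different summary gives an approximation scheme for the entropy (Theorem 3.5). Combining the first planner with additive optimistic bonuses, as in [Cha+21], gives a learning algorithm that needs no planning oracle (Theorem 3.6).

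Two other works supply essential tools. Ben-Eliezer and Yogev [BY20] showed that a reservoir sample remains accurate against an adversary who can see it, and in our analysis the policy plays that adversary. Rohwedder and Zenklusen [RZ26] used linear programming over policies that remember the first states of nested time blocks. For monotone submodular rewards they obtained an $O(\log H)$-approximation in quasi-polynomial time and an $O(H^\varepsilon)$-approximation in polynomial time. Such factors would guarantee only $O(1)$ bits of entropy. We build on their block structure and lose only an $\varepsilon$ fraction of the entropy's range.

Section 2 fixes the model and Section 3 states the algorithms and results. Section 4 reviews further related work and Section 5 lists what remains open. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $[k]=\{1,\dots,k\}$, $\log$ for the natural logarithm and $\lg$ for the binary one. Let $\psi(x)=x\lg(1/x)$, with $\psi(0)=0$. For matrices, $\langle x,y\rangle$ is the entrywise inner product and $|x|_1$ is the entrywise $\ell_1$ norm. Symbols introduced inside an appendix are local to it.

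### 2.2 The Setting

A Markov decision process (MDP) has $S$ states, $A$ actions, transitions $P(\cdot\mid s,a)$, a known initial distribution and a horizon $H$. Put $n=SA\ge2$. A policy may depend on the whole history and may use private randomness. It generates a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$.

We are given features $\phi(s,a)\in\mathbb R^d$ and positive weights $w_1,\dots,w_H$ that sum to one. For a utility $F$, define
$$\Phi(\tau)=\sum_{h=1}^H w_h\phi(s_h,a_h),\qquad V^\pi=\mathbb E^\pi[F(\Phi(\tau))],\qquad V_\star=\max_\pi V^\pi .$$
A policy is $\varepsilon$-optimal if $V^\pi\ge V_\star-\varepsilon$. Except in Section 3.4, $P$ is known and $F$ can be evaluated at any point.

**Assumption 2.1 (Lipschitz utility).** The norm $\|\cdot\|$ is either $\ell_2$ or $\ell_\infty$. All features satisfy $\|\phi(s,a)\|\le1$, and $F$ is $1$-Lipschitz in this norm on their convex hull.

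The dimension enters our exponents only through
$$\chi=2\ \text{ for }\ell_2,\qquad \chi=8\log(2d)\ \text{ for }\ell_\infty .$$
We do not assume that $F$ is concave. Here are three examples.

1. **Imitation.** Let $\phi$ be the one-hot encoding, or any embedding into the Euclidean unit ball, and let $F(v)=-\|v-v_{\rm expert}\|_2$. The squared distance is covered after rescaling.
2. **Separable welfare.** For reward vectors in $[0,1]^d$ with average $\bar r$, take $\frac1d\sum_iu_i(\bar r_i)$ with $1$-Lipschitz $u_i$, such as $\log(1+x)$. Dividing the rewards by $\sqrt d$ puts this in the $\ell_2$ case.
3. **Egalitarian welfare.** The utility $F(v)=\min_iv_i$ is in the $\ell_\infty$ case.

Weights $w_h\propto\lambda^{h}$ cover infinite-horizon problems with discount $\lambda$, since truncation changes each value by at most $2\lambda^H$.

We treat the entropy objective separately. If $N_s$ is the number of visits to state $s$ in $\tau$, it is
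$$\mathrm{Ent}(\tau)=\sum_s\psi(N_s/H).$$
It lies in $[0,\lg M]$, where $M=\min\{S,H\}$. For this objective we assume $M\ge2$.

## 3 Algorithms that Use Short Summaries of the History

### 3.1 Planning with a Reservoir

A *reservoir* is a tuple $\mathbf x=(x_1,\dots,x_k)$ of state-action pairs, with mean feature $\bar\phi(\mathbf x)=\frac1k\sum_i\phi(x_i)$. Let $W_h=w_1+\dots+w_h$. After $a_h$ is chosen, each entry is independently overwritten by $(s_h,a_h)$ with probability $w_h/W_h$. Call the result $\mathbf x_h$. The initial tuple $\mathbf x_0$ is arbitrary, because step $1$ overwrites all of it.

A policy that reads the reservoir makes the trajectory depend on the sample, so $\mathbf x_H$ is no longer an independent sample from $\tau$. It is accurate nevertheless.

**Lemma 3.1.** *Under Assumption 2.1, every policy, including one that observes $\mathbf x_0,\dots,\mathbf x_{h-1}$ before choosing $a_h$, satisfies*
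$$\mathbb E\|\bar\phi(\mathbf x_H)-\Phi(\tau)\|\le\sqrt{\chi/k}.$$

We may therefore make the reservoir part of the state and optimize as though it were the whole trajectory. We also allow an additive reward $r$, for use in Section 3.4.

> **Algorithm 1: Reservoir planning.**
>
> 1. Set $U_{H+1}(s,\mathbf x)=F(\bar\phi(\mathbf x))$ for all $s,\mathbf x$.
> 2. For $h=H,\dots,1$, compute $Q_h(s,a,\mathbf x)=r(s,a)+\mathbb E\,U_{h+1}(s',\mathbf x')$ and $U_h=\max_aQ_h$. Here $s'\sim P(\cdot\mid s,a)$, and $\mathbf x'$ is the step-$h$ update of $\mathbf x$ by $(s,a)$.
> 3. Return the policy that maintains a reservoir and plays $a_h\in\arg\max_aQ_h(s_h,a,\mathbf x_{h-1})$.

**Theorem 3.2.** *Let $\varepsilon\in(0,1)$ and $k=\lceil4\chi/\varepsilon^2\rceil$. Under Assumption 2.1, Algorithm 1 maximizes $\mathbb E^\pi[F(\Phi(\tau))+\sum_hr(s_h,a_h)]$ over all policies to within $\varepsilon$. It uses $n^k$ evaluations of $F$ and $O\big((H(S+k)+kd)\,n^{k+1}\big)$ arithmetic operations. Its policy carries $k\lceil\lg n\rceil$ bits between steps.*

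For Examples 1 and 2 this is a polynomial-time approximation scheme in every dimension. For Example 3 it is quasi-polynomial. The memory does not depend on the horizon. Appendix B contains the proofs of the lemma and the theorem.

### 3.2 Matching Lower Bounds

A policy *uses $b$ bits of memory* if it carries at most $b$ bits between steps. It has free access to $h$, to $s_h$, and to random bits that are independent of the environment.

**Theorem 3.3.** *Fix either norm. Let $\varepsilon\le1/10$, and let $n,d\ge2$ satisfy $\min\{n,d\}\ge(\lg(nd)/\varepsilon)^{16}$. Consider instances that satisfy Assumption 2.1 and have at most $n$ state-action pairs and dimension at most $d$.*

*(a) Any randomized algorithm whose policy has expected value at least $V_\star-\varepsilon$ needs $n^{\Omega(\chi/\varepsilon^2)}$ evaluations of $F$ in the worst case, counting those made while acting. This holds even for concave $F$ and deterministic dynamics.*

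*(b) For $F(v)=-\|v\|$ there is an instance on which every $\varepsilon$-optimal policy uses $\Omega(\chi\varepsilon^{-2}\log n)$ bits of memory. In the $\ell_\infty$ case the same holds for $F(v)=\min_iv_i$.*

Some condition on $n$ and $d$ is needed, because a grid is cheaper than a reservoir in low dimension. The proof also explains why Assumption 2.1 omits $\ell_1$: in that norm, accuracy $1/4$ already requires $\exp(\Omega(\min\{n,d\}))$ evaluations.

The cost persists when the utility is explicit. The *Satisfiability Hypothesis* [SH90, MIT26] states that for every $c>0$, CNF formulas of length $L$ cannot be decided in time $O(2^{L^{1-c}})$.

**Proposition 3.4.** *Assume the Satisfiability Hypothesis and let $c\in(0,1)$. For the utilities in Theorem 3.3(b), no deterministic algorithm estimates $V_\star$ to within $\varepsilon$ in time*
$$\mathrm{poly}(n,d,H)\cdot\exp\big(O((\chi\varepsilon^{-2}\log n)^{1-c})\big),$$
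*even for deterministic dynamics. In the $\ell_\infty$ case this holds for some fixed constant $\varepsilon$.*

Thus the answer to the question of [Fan+23] depends on the welfare function. At fixed accuracy, separable welfare takes polynomial time, whereas egalitarian welfare takes quasi-polynomial time and, under the hypothesis, requires it. Both lower bounds are proved in Appendix C.

### 3.3 Maximizing the Entropy of a Single Trajectory

A small sample cannot measure the entropy contributed by rarely visited states. We instead let the agent *declare* how rarely it has visited the current state, and constrain these declarations in a linear program.

The construction has three parameters: a number $\eta\in(0,1/10]$ with $1/\eta$ an integer, and integers $g\ge1$ and $K\ge0$. Define
$$b_0=0,\qquad b_{i+1}=b_i+\lfloor\eta b_i\rfloor+g,\qquad m_i=\lceil H2^{-b_i}\rceil .$$
Let $D$ be the largest index with $2^{b_D}\le\bar M:=\min\{H,S/\eta\}$. Let $i_0$ be the least positive integer such that $4+3\lg j\le\eta j$ for all $j\ge i_0$.

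**Labels.** With each action the agent picks a label $\ell_h\in\{0\}\cup\{i_0,\dots,D\}$. A label $j\ne0$ is a claim that the current state has been visited at most $m_j$ times. Label $0$ is meant for frequent states. A table $c_h$ stores the exact number of label-$0$ visits before step $h$ for the first $K$ distinct states to receive that label, and is zero elsewhere. The *score* of a labeled trajectory is
$$G=\frac1H\sum_{h=1}^Hb_{\ell_h}+\Big\lfloor\sum_s\psi\big(c_{H+1}(s)/H\big)\Big\rfloor_\eta,$$
where $\lfloor\cdot\rfloor_\eta$ rounds down to a multiple of $\eta$.

**Checkpoints.** The *level-$i$ blocks* are the maximal intervals of $[H]$ on which $\lfloor(h-1)2^{b_i}/H\rfloor$ is constant. Each has at most $m_i$ steps. Level $0$ has a single block, and each level-$(i-1)$ block is a union of at most $2^{b_i-b_{i-1}}$ level-$i$ blocks. Let $t_i(h)$ be the first step of the level-$i$ block that contains $h$. With $z_h=(s_h,c_h)$, the summary of the history is
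$$\omega_h=(z_{t_1(h)},\dots,z_{t_D(h)},z_h).$$
We write $\omega_h^{\le i}$ for its first $i$ entries. Since $t_i(h+1)$ is either $t_i(h)$ or $h+1$, the summaries form a time-dependent MDP with actions $(a,\ell)$.

> **Algorithm 2: Planning with labels and checkpoints.**
>
> 1. Introduce nonnegative variables $q_h(\omega,a,\ell)=\Pr[\omega_h=\omega,a_h=a,\ell_h=\ell]$, subject to the flow equations of the summary MDP.
> 2. For every label $j\ne0$, level $i\in[j]$, level-$i$ block $I$, state $s$ and value $v$ of the first $i$ entries, require
> $$\sum_{h\in I}\Pr[\omega_h^{\le i}=v,\ s_h=s,\ \ell_h=j]\le m_j\Pr[\omega_{\min I}^{\le i}=v].\tag{1}$$
> 3. Maximize $\mathbb E\,G$, which is linear in $q$.
> 4. Return the policy that draws $(a_h,\ell_h)$ with probability proportional to $q_h(\omega_h,\cdot,\cdot)$.

**Theorem 3.5.** *For every $\varepsilon\in(0,1)$ there is a constant $C(\varepsilon)$ such that Algorithm 2, with suitable parameters, finds a policy $\pi$ for the entropy objective with either of the following guarantees:*

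*(a) $V^\pi\ge V_\star-\varepsilon\lg M$, in time $(nH)^{C(\varepsilon)}$;*

*(b) $V^\pi\ge(1-\varepsilon)V_\star-\varepsilon$, in time $(nH)^{C(\varepsilon)\lg\lg(4M)}$.*

*The running times omit a factor polynomial in the bit length of the input probabilities.*

**Proof sketch.** An optimal policy that labels truthfully satisfies (1), and its score is close to its entropy. Conversely, the returned policy may lie, but (1) limits how often it expects to repeat a state with a given label. Repetitions at label $j$ exceed $m_j$ by a factor of at most $2^{O(\eta b_j)}$ on average. Entropy depends on the logarithm of this factor, so only an $O(\eta)$ fraction of the claimed $b_j$ bits is lost. The full proof is in Appendix D.

### 3.4 Learning without a Planning Oracle

Now suppose that $P$ is unknown and that $F$ takes values in $[0,1]$. The learner plays policies $\pi_1,\dots,\pi_N$, and its regret is $\mathcal R(N)=\sum_t(V_\star-V^{\pi_t})$.

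**Theorem 3.6.** *Under Assumption 2.1, with $\varepsilon$ and $k$ as in Theorem 3.2, there is a learner that takes time $\mathrm{poly}(H,d)\,n^{O(k)}$ per episode and has the following guarantees.*

*(a) If $F$ is known, then $\mathbb E\,\mathcal R(N)\le\varepsilon N+\widetilde O(S\sqrt{AH^3N}+SAH^2)$.*

*(b) Suppose $F$ is unknown, and after each trajectory the learner receives one bit with conditional mean $F(\Phi(\tau))$. Then the bound in (a) increases by at most $2\varepsilon N+n^k+4\sqrt{n^kN\log(2n^kN)}$.*

In (a), the number of episodes needed for average regret $2\varepsilon$ is polynomial in $S,A,H,1/\varepsilon$ and independent of $d$. In (b), the exponent is optimal up to a constant in the range of Theorem 3.3, because one evaluation of $F$ simulates one bit of feedback. Appendix E describes the learner and proves the theorem.

## 4 Additional Related Work

Augmenting the state with accumulated reward is standard in risk-sensitive control [BO11]. For single-trial objectives, [Mut+23] and [SSM25] work with exact augmented MDPs whose size is exponential in the horizon. Submodular trajectory rewards were studied in [Pra+24], and the block recursion of [RZ26] is related to that of [CP05].

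Reservoir sampling is classical [Vit85], and it has been used as an episodic memory in deep RL [YSY18]. Enumerating sparse averages is familiar from static problems such as approximate equilibria [LMM03, Bar15]. Our entropy analysis uses the forward occurrence counts of the streaming estimators in [AMS99, CCM07].

The embedding behind our lower bounds adapts the use of Hadamard matrices in discrepancy hardness [CNN11], together with the fourth moment method [Ber97]. Grouping a formula into blocks follows [AIM14]. For the different problem of free games, [Gol26] gives a reduction with a nearly tight exponent of the same form as ours.

## 5 Discussion

Single-trial objectives can be approximated without exponential dependence on the horizon or on the number of objectives, and for Lipschitz utilities we have identified the right exponent. Our guarantees are additive and relative to the scale of the utility. They do not cover non-Lipschitz welfare functions such as the unsmoothed geometric mean. For the entropy, the constant $C(\varepsilon)$ is large, and we do not know whether the factor $\lg\lg(4M)$ in Theorem 3.5(b) is necessary.

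## Appendix A. Technical Lemmas

**Lemma A.1.** *If $\lambda>0$ and $\mathbb Ee^{\lambda Z_i}\le e^{v\lambda^2}$ for all $i\in[J]$, then $\mathbb E\max_iZ_i\le(\log J)/\lambda+v\lambda$.*

*Proof.* By Jensen's inequality, $e^{\lambda\mathbb E\max_iZ_i}\le\sum_i\mathbb Ee^{\lambda Z_i}\le Je^{v\lambda^2}$. ∎

The *flow equations* of a finite-horizon MDP say that $\sum_aq_1(s,a)$ is the initial probability of $s$, and that $\sum_aq_{h+1}(s',a)=\sum_{s,a}q_h(s,a)P_h(s'\mid s,a)$. The next fact is standard and follows by induction on $h$; see [Put94, Section 5.5].

**Lemma A.2.** *The state-action marginals of every policy satisfy the flow equations. Every nonnegative solution $q$ equals the marginals of the Markov policy $\pi_h(a\mid s)\propto q_h(s,a)$.*

The last lemma is a total variation version of the trajectory-level comparisons in [Cha+21, Appendix B].

**Lemma A.3.** *Suppose that $P(\cdot\mid s,a)$ and $P'(\cdot\mid s,a)$ are within total variation distance $\xi(s,a)$ for all $s,a$. For every policy and every function $f$ of the trajectory with values in $[0,R]$,*
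$$|\mathbb E_P^\pi f-\mathbb E_{P'}^\pi f|\le R\,\mathbb E_P^\pi\sum_h\xi(s_h,a_h).$$

*Proof.* Run both processes with the same initial state and policy randomness, and couple their transitions maximally while they agree. The probability that they first separate after step $h$ is at most $\mathbb E_P^\pi\xi(s_h,a_h)$. Sum over $h$. ∎

## Appendix B. Analysis of Algorithm 1

### B.1 Proof of Lemma 3.1

We use a weighted, vector-valued form of the martingale argument in [BY20]. Put $W_0=0$ and $\phi_h=\phi(s_h,a_h)$. Let $X_{h,i}$ be the feature of entry $i$ of $\mathbf x_h$, and let $\zeta_{h,i}$ indicate that this entry is overwritten at step $h$. Since $X_{h,i}=X_{h-1,i}+\zeta_{h,i}(\phi_h-X_{h-1,i})$,
$$\Delta_{h,i}:=W_hX_{h,i}-W_{h-1}X_{h-1,i}-w_h\phi_h=(W_h\zeta_{h,i}-w_h)(\phi_h-X_{h-1,i}).$$
Telescoping gives
$$Z:=\sum_{h,i}\Delta_{h,i}=k\big(\bar\phi(\mathbf x_H)-\Phi(\tau)\big).$$

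Order the pairs $(h,i)$ lexicographically and condition on everything that precedes the draw of $\zeta_{h,i}$. The vector $\phi_h-X_{h-1,i}$ is then fixed and has norm at most $2$. The scalar $W_h\zeta_{h,i}-w_h$ has mean zero, absolute value at most $1$ and variance $w_hW_{h-1}$. So the $\Delta_{h,i}$ are martingale differences. Moreover,
$$\sum_hw_hW_{h-1}=\sum_{h'<h}w_{h'}w_h\le\tfrac12 .$$

For $\ell_2$, orthogonality of martingale differences gives $\mathbb E\|Z\|_2^2\le4k\sum_hw_hW_{h-1}\le2k$, which proves the claim.

For $\ell_\infty$, we may assume $k\ge2\log(2d)$, since otherwise the claimed bound exceeds the trivial bound $2$. Set $\lambda=\sqrt{\log(2d)/(2k)}\le1/2$. Every coordinate of $\lambda\Delta_{h,i}$ lies in $[-1,1]$, where $e^x\le1+x+x^2$. Applying this conditionally, one difference at a time, gives $\mathbb Ee^{\pm\lambda Z_j}\le e^{2k\lambda^2}$ for each coordinate $j$. Lemma A.1 with $J=2d$ yields $\mathbb E\|Z\|_\infty\le\sqrt{8k\log(2d)}$. ∎

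### B.2 Proof of Theorem 3.2

The pairs $(s_h,\mathbf x_{h-1})$ form an MDP. For a policy $\pi$ of this MDP, let $J(\pi)$ be the objective in the theorem. Let $\widehat J(\pi)$ be the same objective with $\bar\phi(\mathbf x_H)$ in place of $\Phi(\tau)$. Lemma 3.1 and the Lipschitz property give $|J(\pi)-\widehat J(\pi)|\le\varepsilon/2$ for every such policy.

Algorithm 1 is backward induction, so its output $\widehat\pi$ maximizes $\widehat J$ over all history-dependent policies. These include an optimal policy $\pi_\star$ of the original problem, which simply ignores the reservoir. Therefore
$$J(\widehat\pi)\ge\widehat J(\widehat\pi)-\tfrac\varepsilon2\ge\widehat J(\pi_\star)-\tfrac\varepsilon2\ge J(\pi_\star)-\varepsilon .$$
The policy $\widehat\pi$ can be run in the original MDP because it draws the $\zeta_{h,i}$ itself.

Step 1 uses $n^k$ evaluations and $O((kd+S)n^k)$ operations. For each $(h,s,a)$, averaging over $s'$ costs $O(Sn^k)$. The entries of the reservoir are updated independently, so we can average over them one at a time, at cost $O(n^k)$ each. Summing over $(h,s,a)$ gives the stated time. ∎

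## Appendix C. Proofs of the Lower Bounds

All instances in this appendix have uniform weights.

### C.1 An Embedding

**Lemma C.1.** *Let $p,q\ge1$ be integers and let $m\ge2$ be a power of two. Put $T=qm$ and $\gamma=1/\sqrt{3m}$. For $\ell_2$ take $q=1$ and $d_0=pm$. For $\ell_\infty$ take $d_0=pm^42^q$. There is an explicit linear map $E:\mathbb R^{p\times T}\to\mathbb R^{d_0}$ such that:*

*(i) $\|Ex\|\le1$ if $x$ has entries in $[-1,1]$ and at most one nonzero entry in each row;*

*(ii) $\|Ex\|\ge\gamma|x|_1/p$ for all $x$;*

*(iii) in the $\ell_\infty$ case, $\min_i(Ex)_i=-\|Ex\|_\infty$ for all $x$.*

*Proof.* For $\ell_2$ take $Ex=x/\sqrt p$. Then (i) is immediate and (ii) follows from the Cauchy–Schwarz inequality.

For $\ell_\infty$, index the columns by $(j,u)\in[q]\times\mathbb F_m$. Fix a map $\kappa:\mathbb F_m\to\{\pm1\}$ that takes both values equally often. For each row $i$, each polynomial $f$ of degree at most $3$ over $\mathbb F_m$ and each $\sigma\in\{\pm1\}^q$, set
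$$(Ex)_{i,f,\sigma}=\sum_j\sigma_jY_{i,j}(f),\qquad Y_{i,j}(f)=\sum_u\kappa(f(u))\,x_{i,(j,u)} .$$
Property (i) is immediate, and (iii) follows by negating $\sigma$.

For uniformly random $f$, the signs $\kappa(f(u))$ at any four or fewer distinct points are independent and unbiased. Write $Y=Y_{i,j}(f)$ and $v=(x_{i,(j,u)})_u$. Then $\mathbb EY^2=\|v\|_2^2$ and $\mathbb EY^4\le3\|v\|_2^4$. Hölder's inequality gives $(\mathbb EY^2)^3\le(\mathbb E|Y|)^2\,\mathbb EY^4$, so
$$\mathbb E|Y|\ge\|v\|_2/\sqrt3\ge\gamma\|v\|_1 .$$
Maximizing over $\sigma$ and averaging over $i$ and $f$, we obtain $\|Ex\|_\infty\ge\frac1p\sum_{i,j}\mathbb E|Y_{i,j}|\ge\gamma|x|_1/p$. ∎

For $a\in\mathbb R^p$, let $E_ta$ denote the image under $E$ of the matrix whose $t$-th column is $a$ and whose other columns vanish.

### C.2 Proof of Theorem 3.3

Let $m$ be the largest power of two that is at most $1/(48\varepsilon^2)$. Then $m\ge2$ and $\varepsilon\le\gamma/4$. Take $p=\lfloor\frac14\lg n\rfloor$, and in the $\ell_\infty$ case take $q=\lfloor\frac12\lg d\rfloor$. The hypothesis gives $2T\le\sqrt n$ and $pm^4\le\sqrt d$. Hence $d_0\le d$, and the instances below have at most $2T4^p\le n$ state-action pairs. Put
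$$B=pT=\Theta(\chi\varepsilon^{-2}\log n).$$

**Part (a).** The MDP is a deterministic chain of states $1,\dots,T$, with horizon $T$, actions $\{\pm1\}^p$ and features $\phi(t,a)=E_ta$. A trajectory is a sign matrix $x$, and $\Phi=Ex/T$.

Fix a sign matrix $y$. By Lemma C.1(ii), the map $Ex/T\mapsto\gamma\langle y,x\rangle/B$ is a well-defined linear functional of norm at most $1$ on the range of $E$. By the Hahn–Banach theorem it extends to a functional $u_y$ of norm at most $1$ on $\mathbb R^{d_0}$. For a sign matrix $z$, define
$$F_0(v)=\min_yu_y(v),\qquad F_z(v)=\min_{y:\ \langle y,z\rangle\ge-B/2}u_y(v).$$
These functions are concave and $1$-Lipschitz. On every trajectory, $F_0=-\gamma$ and $F_z\le\gamma$. The trajectory $x=z$ shows that $V_\star\ge-\gamma/2$ under $F_z$.

Draw $z$ uniformly. Fix a point $v$ and a minimizer $y$ in the definition of $F_0(v)$. If $F_z(v)\ne F_0(v)$, then $\langle y,z\rangle<-B/2$. By Hoeffding's inequality this has probability at most $e^{-B/8}$.

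Run an algorithm that makes at most $Q$ evaluations on $F_0$, including one episode of its policy. Its query points and its final point $\Phi$ are independent of $z$. With probability at least $1-(Q+1)e^{-B/8}$, the functions $F_z$ and $F_0$ agree at all of these points. In that case the run on $F_z$ with the same random bits is identical and earns $-\gamma$. Its expected utility, averaged over $z$, is therefore at most
$$-\gamma+2\gamma(Q+1)e^{-B/8}.$$
This must be at least $-\gamma/2-\varepsilon\ge-3\gamma/4$, so $Q+1\ge e^{B/8}/8$.

For $\ell_1$, the same argument applies with $p=1$, $E$ the identity, $\gamma=1$ and $T=\min\{\lfloor n/2\rfloor,d\}$. This proves the remark that follows the theorem.

**Part (b).** The horizon is $2T$ and the actions are $\{\pm1\}^p$. At step $t\le T$ the state is $(t,x_t)$, where $x_t$ is a fresh uniform sign vector, and the feature is $E_tx_t$. At step $T+t$ the state is $T+t$, and action $a_t$ has feature $-E_ta_t$. Thus $\Phi=E(x-a)/(2T)$. Playing $a=x$ gives $V_\star=0$. By Lemma C.1(iii), the two $\ell_\infty$ utilities coincide on all trajectories.

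Since $|x-a|_1=B-\langle x,a\rangle$, Lemma C.1(ii) gives
$$V^\pi\le-\frac\gamma2\Big(1-\frac{\mathbb E\langle x,a\rangle}B\Big).$$
An $\varepsilon$-optimal policy therefore has $\mathbb E\langle x,a\rangle\ge B/2$.

Suppose that it uses $b$ bits of memory, and condition on its random bits. The matrix $a$ is then determined by the memory after step $T$, so it takes at most $2^b$ values. For each fixed value, $\mathbb Ee^{\lambda\langle x,a\rangle}\le e^{B\lambda^2/2}$. Optimizing $\lambda$ in Lemma A.1 gives $\mathbb E\langle x,a\rangle\le\sqrt{2Bb\log2}$. Hence $b\ge B/8$. ∎

### C.3 Proof of Proposition 3.4

We use the near-linear PCP theorem [Din07], followed by the linear-size reduction to bounded occurrences [PY91]. Together they give constants $\Delta\ge3$ and $\theta>0$, and a polynomial-time map with the following properties. A CNF formula of length $L$ becomes a 3CNF formula with at most $\nu\le L\,\mathrm{polylog}\,L$ variables and at most $\nu$ clauses, in which each variable occurs at most $\Delta$ times. Satisfiable formulas stay satisfiable. Otherwise, every assignment violates at least $\theta\nu$ clauses.

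Choose $T=qm=\Theta(\sqrt\nu)$ with $T\le\nu$, taking $q=1$ for $\ell_2$ and $m=2$ for $\ell_\infty$. Split the variables into $T$ groups and the clauses into $T$ groups, each of size at most $\lceil\nu/T\rceil$. Each occurrence of a variable in a clause is an edge between their two groups. This bipartite multigraph has maximum degree at most $p=\Delta\lceil\nu/T\rceil$. By König's theorem it has a proper edge coloring with $p$ colors, computable in polynomial time.

Assign an occurrence with color $i$ and variable group $t$ to the matrix position $(i,t)$. Distinct occurrences receive distinct positions. The occurrences of any one group, of either kind, lie in distinct rows.

The MDP is a chain with one state for each of the $2T$ groups. At a variable group, an action assigns signs to its variables. At a clause group, an action assigns signs to its occurrences in a way that satisfies each of its clauses. In both cases we write the signs in the positions of the group's occurrences and put zeros elsewhere. The feature is $E$ applied to this matrix for a variable group, and $-E$ applied to it for a clause group. Lemma C.1(i) bounds its norm by $1$. We duplicate actions so that every state has exactly $2^p$ of them.

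Now $\Phi=E(x-a)/(2T)$, where $x$ collects the variable choices and $a$ collects the clause choices. If the formula is satisfiable, then $V_\star=0$. Otherwise $x$ and $a$ always differ in at least $\theta\nu$ positions, so
$$V_\star\le-\frac{\gamma\theta\nu}{pT}\le-\frac{\gamma\theta}{2\Delta}.$$
An estimate with accuracy $\varepsilon=\gamma\theta/(6\Delta)$ distinguishes the two cases. This $\varepsilon$ is a constant when $m=2$.

The instance has size $2^{O(\sqrt\nu)}$, and $\chi\varepsilon^{-2}\log n=O(\nu)$. The hypothesized algorithm would decide satisfiability in time $\exp(O(\sqrt\nu+\nu^{1-c}))$, which contradicts the hypothesis. ∎

## Appendix D. Analysis of Algorithm 2

The definitions imply that the increments $b_{i+1}-b_i$ are nondecreasing, that $i_0\ge4/\eta$, and that
$$ig\le b_i\le\frac{g(1+\eta)^i}{\eta},\qquad(1+\eta)b_i\le b_{i+1}\le(1+\eta)b_i+g.\tag{2}$$
In particular, $b_{j+1}\le(1+2\eta)b_j$ for $j\ge i_0$. For $j\le D$ we have $2^{b_j}\le H$, so $m_j\le2H2^{-b_j}$. Let $N_{s,j}$ be the number of visits to $s$ that carry label $j$, and let $G_\star$ be the optimum of the linear program.

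### D.1 A Truthful Policy Has a High Score

**Lemma D.1.** *Let $\Lambda=0$ if $K=2^{b_{i_0}}$, and let $\Lambda=b_{i_0}+1$ if $K=0$. In both cases the linear program is feasible, and*
$$V_\star\le(1+2\eta)G_\star+3\eta+\Lambda .$$

*Proof.* Run an optimal policy. Give the $u$-th visit to a state the largest label $j\in\{i_0,\dots,D\}$ with $u\le m_j$, or label $0$ if there is no such $j$. Then $N_{s,j}\le m_j$ surely for every $j\neq0$. Since $\omega_h^{\le i}$ is constant on each level-$i$ block, the marginals of this policy satisfy (1). By Lemma A.2 they are feasible. It suffices to prove that $\mathrm{Ent}(\tau)\le(1+2\eta)G+3\eta+\Lambda$ on every trajectory.

The visits to $s$ with a nonzero label are its first $N_s^+=N_s-N_{s,0}$ visits. The function $\psi$ is subadditive and $N\lg(H/N)\le\sum_{u\le N}\lg(H/u)$. Hence
$$\mathrm{Ent}(\tau)\le\sum_s\psi(N_{s,0}/H)+\frac1H\sum_s\sum_{u\le N_s^+}\lg(H/u).\tag{3}$$

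*Second sum.* A visit with label $j<D$ has $u>m_{j+1}$, so $\lg(H/u)\le b_{j+1}$. Put $x=H/\bar M$. Since $b_{D+1}>\lg\bar M$, a visit with label $D$ has $\lg(H/u)\le b_{D+1}+\max\{0,\lg(x/u)\}$. These excess terms vanish if $\bar M=H$. Otherwise $\bar M=S/\eta$. For each state the excess terms then sum to at most $\lg(x^{\lfloor x\rfloor}/\lfloor x\rfloor!)\le x\lg e$, so their total is at most $2\eta H$. The second term of (3) is therefore at most
$$\frac{1+2\eta}H\sum_hb_{\ell_h}+2\eta .$$

*First sum.* At most $2^{b_{i_0}}$ states receive label $0$. Indeed, if $D\ge i_0$, each such state is visited more than $H2^{-b_{i_0}}$ times. If $D<i_0$, the number of visited states is at most $\bar M<2^{b_{i_0}}$.

If $K=2^{b_{i_0}}$, the table records all of these states, so the first sum exceeds the table term of $G$ by at most $\eta$. If $K=0$, let $\mu=\sum_sN_{s,0}/H$. Concavity bounds the first sum by $\mu b_{i_0}+\psi(\mu)\le b_{i_0}+1$. ∎

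### D.2 A High Score Certifies High Entropy

**Lemma D.2.** *The policy returned by Algorithm 2 satisfies $V^\pi\ge(1-2\eta)G_\star-\eta$.*

*Proof.* By Lemma A.2, the policy is Markov in $\omega_h$, satisfies (1) and has $\mathbb EG=G_\star$. Let $R_h$ be the number of steps $h'\ge h$ with $(s_{h'},\ell_{h'})=(s_h,\ell_h)$.

**Step 1: a bound for each trajectory.** Along the visits with a given pair $(s,j)$, the count $R_h$ takes each of the values $1,\dots,N_{s,j}$ once. Since $N!\ge(N/e)^N$,
$$\psi(N_{s,j}/H)\ge\frac1H\sum_{h:\,(s_h,\ell_h)=(s,j)}\lg\frac H{eR_h}.$$

Give label $0$ the weight $2^{-\eta}\le1-\eta/2$, and give label $j\ge i_0$ the weight $j^{-2}$. The weights sum to at most one, because $\sum_{j\ge i_0}j^{-2}\le1/(i_0-1)\le\eta/2$. By Gibbs' inequality, the empirical entropy of the labels is at most $\eta+\frac1H\sum_{h:\ell_h\ne0}2\lg\ell_h$.

The empirical entropy of the states is at least that of the state-label pairs minus that of the labels. Hence
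$$\mathrm{Ent}(\tau)\ge\sum_s\psi(N_{s,0}/H)+\frac1H\sum_{h:\,\ell_h\ne0}\Big(\lg\frac H{eR_h}-2\lg\ell_h\Big)-\eta.\tag{4}$$
The first sum is at least the table term of $G$.

**Step 2: expected repetitions.** Fix a state $s$, a label $j\ne0$ and a level-$i$ block $I$ with $i\in[j]$. Let $t=\min I$, and let $N_I$ be the number of steps in $I$ with state $s$ and label $j$. Constraint (1) says that $\mathbb E[N_I\mid\omega_t^{\le i}]\le m_j$.

Blocks of every level from $i$ to $D$ start at $t$, so the entries of $\omega_t$ from position $i$ onward all equal $z_t$. Thus $\omega_t^{\le i}$ determines $\omega_t$. By the Markov property,
$$\mathbb E[N_I\mid\text{the entire history up to }\omega_t]\le m_j.\tag{5}$$

Now condition on the history through the choice of $\ell_h$, and suppose that $\ell_h=j\ne0$. The steps $h,\dots,H$ split into the following pieces:

- the rest of the current level-$j$ block, which has at most $m_j$ steps;
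- for each $i\in[j]$, the later level-$i$ blocks inside the current level-$(i-1)$ block, of which there are fewer than $2^{b_i-b_{i-1}}$.

Each later block starts after step $h$, so (5) applies to it with $s=s_h$. The conditional expectation of $R_h$ is therefore at most
$$m_j\sum_{i=1}^j2^{b_i-b_{i-1}}\le2H2^{-b_j}\cdot j\,2^{b_j-b_{j-1}}.$$

**Step 3: taking logarithms.** By Jensen's inequality, the conditional expectation of the summand for step $h$ in (4) is at least
$$b_j-(b_j-b_{j-1})-3-3\lg j .$$
By (2), we have $b_j-b_{j-1}\le\eta b_j+b_j/j$ and $b_j/j\ge1$. The display is thus at least
$$b_j\Big(1-\eta-\frac{4+3\lg j}j\Big)\ge(1-2\eta)b_j,$$
where we used $j\ge i_0$. Taking expectations in (4) completes the proof. ∎

### D.3 Proof of Theorem 3.5

Take $\eta=1/\lceil10/\varepsilon\rceil$. Since $1-4\eta\le\frac{1-2\eta}{1+2\eta}\le1$, Lemmas D.1 and D.2 give
$$V^\pi\ge(1-4\eta)V_\star-4\eta-\Lambda.\tag{6}$$
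There are at most $(S(SH+1)^K)^{D+1}$ summaries, so the linear program has size $(nH)^{O((K+1)(D+1))}$. If $D\ge1$, then (2) gives
$$g(1+\eta)^{D-1}\le b_D\le\lg M+\lg(1/\eta).\tag{7}$$

**Part (b).** Take $g=1$ and $K=2^{b_{i_0}}$, which depends only on $\eta$. Then $\Lambda=0$, so (6) gives the guarantee. By (7), $D=O_\eta(\lg\lg(4M))$.

**Part (a).** Let $c_\eta=(1+\eta)^{i_0}/\eta$. If $\eta\lg M<c_\eta$, then $M$ is bounded in terms of $\eta$. The parameters of part (b) then give polynomial time, and by (6) they lose at most $8\eta\lg M$.

Otherwise take $g=\lfloor\eta\lg M/c_\eta\rfloor\ge\eta\lg M/(2c_\eta)$ and $K=0$. By (7), $D=O_\eta(1)$. By (2), $\Lambda\le2b_{i_0}\le2\eta\lg M$. Since $V_\star\le\lg M$ and $\lg M\ge1$, inequality (6) gives $V^\pi\ge V_\star-10\eta\lg M\ge V_\star-\varepsilon\lg M$. ∎

## Appendix E. Proof of Theorem 3.6

**The learner.** Let $N_t(s,a)$ count the transitions observed from $(s,a)$ before episode $t$. Let $\widehat P_t$ be the empirical model, defined arbitrarily where this count is zero. Put
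$$\iota=S+\log(nHN^2),\qquad\xi_t(s,a)=\min\{1,\sqrt{\iota/N_t(s,a)}\},\qquad\Xi_t(\tau)=\sum_{h<H}\xi_t(s_h,a_h).$$
In episode $t$ the learner runs Algorithm 1 with model $\widehat P_t$, a utility $F_t$, and additive reward $\xi_t$ at steps $h<H$. Dropping the last step's reward affects neither the proof of Theorem 3.2 nor that of Lemma A.3. If $F$ is known, take $F_t=F$.

If $F$ is unknown, let $\mathcal C$ be the set of reservoir means, so that $|\mathcal C|\le n^k$. Lemma 3.1, applied to a fixed sequence, shows that every $\Phi(\tau)$ is within $\varepsilon/2$ of $\mathcal C$. Assign each episode $t$ to a point $c_t\in\mathcal C$ nearest to $\Phi(\tau_t)$. Let $n_t(c)$ be the number of earlier episodes assigned to $c$, and let $\bar y_t(c)$ be their mean feedback. With $\iota'=\log(2n^kN)$ and $\beta_t(c)=\sqrt{\iota'/n_t(c)}$, define
$$F_t(v)=\min\Big\{1,\ \min_{c:\,n_t(c)>0}\big(\bar y_t(c)+\beta_t(c)+\tfrac\varepsilon2+\|v-c\|\big)\Big\}.$$
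This function is $1$-Lipschitz, takes values in $[0,1]$ and can be evaluated in time $O(dn^k)$.

**A good event.** Let $\mathcal E_t$ be the event that both of the following hold before episode $t$:

- $\widehat P_t(\cdot\mid s,a)$ is within total variation distance $\xi_t(s,a)$ of $P(\cdot\mid s,a)$ for all $(s,a)$;
- in case (b), $|\bar y_t(c)-F(c)|\le\beta_t(c)+\varepsilon/2$ for all $c$ with $n_t(c)>0$.

The first condition fails with probability at most $nHN\,2^Se^{-2\iota}\le1/N$, by Hoeffding's inequality and a union bound over pairs, counts and sets of states. The second fails with probability at most $2n^kNe^{-2\iota'}\le1/N$, by the Azuma–Hoeffding inequality and a union bound over points and counts.

On $\mathcal E_t$, the Lipschitz property gives $F_t\ge F$. In case (b) it also gives
$$(F_t-F)(\Phi(\tau_t))\le2\varepsilon+2\beta_t(c_t)\quad\text{whenever }n_t(c_t)>0.\tag{8}$$

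**Optimism.** On $\mathcal E_t$, we apply Lemma A.3, then Theorem 3.2, then Lemma A.3 with $R=H$:
$$V_\star\le\mathbb E_{\widehat P_t}^{\pi_\star}[F_t(\Phi)+\Xi_t]\le\mathbb E_{\widehat P_t}^{\pi_t}[F_t(\Phi)+\Xi_t]+\varepsilon\le\mathbb E_P^{\pi_t}[F_t(\Phi)+(H+1)\Xi_t]+\varepsilon .$$
The event $\mathcal E_t$ is determined before episode $t$, so
$$\mathbb E\,\mathcal R(N)\le2+\varepsilon N+(H+1)\,\mathbb E\sum_t\Xi_t(\tau_t)+\mathbb E\sum_t\mathbf 1_{\mathcal E_t}(F_t-F)(\Phi(\tau_t)).$$

**Summing the bonuses.** Fewer than $2H$ transitions from a pair $(s,a)$ occur in episodes with $N_t(s,a)<H$. If its $j$-th transition occurs in any other episode, then $N_t(s,a)\ge j/2$. The Cauchy–Schwarz inequality now gives
$$\sum_t\Xi_t(\tau_t)\le2nH+\sqrt{8\iota nHN},$$
which proves (a).

For (b), at most $n^k$ episodes have $n_t(c_t)=0$, and each contributes at most $1$ to the last sum. By (8) and the Cauchy–Schwarz inequality, the remaining episodes contribute at most $2\varepsilon N+4\sqrt{\iota'n^kN}$. ∎

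## References

[AIM14] S. Aaronson, R. Impagliazzo and D. Moshkovitz. AM with multiple Merlins. CCC, 2014.

[AMS99] N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. JCSS, 1999.

[Bar15] S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. STOC, 2015.

[Ber97] B. Berger. The fourth moment method. SIAM Journal on Computing, 1997.

[BO11] N. Bäuerle and J. Ott. Markov decision processes with average-value-at-risk criteria. Mathematical Methods of Operations Research, 2011.

[BY20] O. Ben-Eliezer and E. Yogev. The adversarial robustness of sampling. PODS, 2020.

[CCM07] A. Chakrabarti, G. Cormode and A. McGregor. A near-optimal algorithm for computing the entropy of a stream. SODA, 2007.

[Cha+21] N. Chatterji, A. Pacchiano, P. Bartlett and M. Jordan. On the theory of reinforcement learning with once-per-episode feedback. NeurIPS, 2021. arXiv:2105.14363.

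[CNN11] M. Charikar, A. Newman and A. Nikolov. Tight hardness results for minimizing discrepancy. SODA, 2011.

[CP05] C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. FOCS, 2005.

[Din07] I. Dinur. The PCP theorem by gap amplification. JACM, 2007.

[Fan+23] Z. Fan, N. Peng, M. Tian and B. Fain. Welfare and fairness in multi-objective reinforcement learning. AAMAS, 2023. arXiv:2212.01382.

[Gol26] N. Golowich. The fine-grained complexity of approximate Nash equilibrium and free games. arXiv:2609.07136, 2026.

[Haz+19] E. Hazan, S. Kakade, K. Singh and A. Van Soest. Provably efficient maximum entropy exploration. ICML, 2019.

[LMM03] R. Lipton, E. Markakis and A. Mehta. Playing large games using simple strategies. EC, 2003.

[MDR22] M. Mutti, R. De Santi and M. Restelli. The importance of non-Markovianity in maximum state entropy exploration. ICML, 2022. arXiv:2202.03060.

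[MIT26] MIT Hardness Group, J. Brunner, E. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[Mut+22] M. Mutti, R. De Santi, P. De Bartolomeis and M. Restelli. Challenging common assumptions in convex reinforcement learning. NeurIPS, 2022. arXiv:2202.01511.

[Mut+23] M. Mutti, R. De Santi, P. De Bartolomeis and M. Restelli. Convex reinforcement learning in finite trials. JMLR 24(250), 2023.

[Pra+24] M. Prajapat, M. Mutný, M. Zeilinger and A. Krause. Submodular reinforcement learning. ICLR, 2024.

[PTF25] N. Peng, M. Tian and B. Fain. Multi-objective reinforcement learning with nonlinear preferences: provable approximation for maximizing expected scalarized return. AAMAS, 2025. arXiv:2311.02544.

[Put94] M. Puterman. *Markov Decision Processes*. Wiley, 1994.

[PY91] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. JCSS, 1991.

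[RZ26] L. Rohwedder and R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.

[SH90] R. Stearns and H. Hunt III. Power indices and easier hard problems. Mathematical Systems Theory, 1990.

[SSM25] P. Santos, A. Sardinha and F. Melo. Solving general-utility Markov decision processes in the single-trial regime with online planning. arXiv:2505.15782, 2025.

[Vit85] J. Vitter. Random sampling with a reservoir. ACM Transactions on Mathematical Software, 1985.

[YSY18] K. Young, R. Sutton and S. Yang. Integrating episodic memory into a reinforcement learning agent using reservoir sampling. arXiv:1806.00540, 2018.

[Zah+21] T. Zahavy, B. O'Donoghue, G. Desjardins and S. Singh. Reward is enough for convex MDPs. NeurIPS, 2021.
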